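# Adaptive Single-Copy Classical Shadows of $N$-Qubit Pure States Cost $2^{N-N^{1/2+o(1)}}$ Copies at Constant Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The shadow-based Non-Orthogonal Quantum Eigensolver of Ren et al. estimates linear and bilinear functions of pure states in dimension $D=2^N$ from single-copy measurements. At constant error, its order-three U-statistics use $O(D)$ copies. We determine how much any single-copy protocol can save. Suppose that the states are arbitrary pure states, the observable has norm at most one and is revealed after measurement, and the error lies between $D^{-1/4}$ and $1/4$. Allowing fully adaptive measurements, the optimal number of copies lies between
$$De^{-C\sqrt{\log D\,\log\log D}}\qquad\text{and}\qquad De^{-c\sqrt{\log D}}.$$
The largest possible saving is therefore $\exp[(\log D)^{1/2+o(1)}]$. The same bounds hold for learning a Haar-random state to fidelity $D^{-1/10}$. Our main contribution is the lower bound, which follows from a multiscale approximation of the Bayesian posterior under an arbitrary adaptive strategy.

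## I. Introduction

Classical shadows predict properties of a state that are specified only after it has been measured [1]. Ren et al. [2] apply them to the Non-Orthogonal Quantum Eigensolver (NOQE), whose matrix elements involve $\mathrm{Tr}(O\rho)$ and $\mathrm{Tr}(O\rho\rho')$ for pure reference states. For $\|O\|\le1$ and $\mathrm{Tr}\,O^2\le B$, they obtain the respective sample complexities
$$O\!\left(\epsilon^{-2}+D^{2/3}B^{1/3}\epsilon^{-2/3}\right),\qquad O\!\left(\epsilon^{-2}+D^{5/6}B^{1/6}\epsilon^{-1/3}\right).$$
They suggest that estimators of higher order may do better. At $B=D$ and constant $\epsilon$, both bounds are linear in $D$.

Joint measurements need only $\Theta(\sqrt B/\epsilon+\epsilon^{-2})$ copies for the linear task [3,4]. For single-copy measurements at $B=D$, published lower bounds for pure states stop, to our knowledge, at order $\sqrt D$ [3–5]. The single-copy lower bound of Ref. [1] uses mixed states.

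The closest work on adaptivity is that of Liu [6], who shows that estimating $\mathrm{Tr}\,\rho^t$ for fixed $t$ costs $\Theta(D^{h/(h+1)})$ copies, with $h=\lceil\log_2t\rceil$. His lower bound uses full-rank ensembles and expansions controlled at fixed order. It does not cover pure states or give a rate uniform in $t$.

In this work, we locate the adaptive single-copy cost of both tasks, including the exponent $1/2$ of its subleading term. The upper bound iterates the measure-and-filter step of Ref. [6], with a balance of costs like that of Kuperberg's sieve [7]. The lower bound controls the posterior through about $\sqrt{\log D/\log\log D}$ successive scales.

Section II defines the tasks and states the results. Section III gives the protocol. Section IV reduces the lower bound to a theorem about the posterior, which the appendices prove. Section V discusses the scope of the results.

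## II. Shadow Estimation Framework

### A. Tasks and measurement model

A protocol measures copies of unknown pure states $\rho,\rho'$ on $\mathbb C^D$ one at a time. Each POVM may depend on all earlier outcomes, but no quantum information is kept between copies. The protocol then receives a Hermitian $O$ with $\|O\|\le1$ and $\mathrm{Tr}\,O^2\le B$.

In the *linear task* it estimates $\mathrm{Tr}(O\rho)$. In the *bilinear task* it estimates $\mathrm{Tr}(O\rho\rho')$. For every input, the error must be at most $\epsilon$ with probability at least $2/3$. Let $n^*(D,B,\epsilon)$ be the least total number of copies for the task considered.

### B. Sample complexity

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** For all sufficiently large $D$ and $D^{-1/4}\le\epsilon\le1/4$, both tasks satisfy
$$De^{-C\sqrt{\log D\log\log D}}\le n^*(D,D,\epsilon)\le De^{-c\sqrt{\log D}}.$$

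**Corollary 2.** If $\epsilon\le1/4$ and $R=\min\{D,B/(16\epsilon^2)\}$ is sufficiently large, both tasks require at least $Re^{-C\sqrt{\log R\log\log R}}$ copies.

**Corollary 3.** Let $\psi$ be Haar random and $D$ sufficiently large. With at most $De^{-C\sqrt{\log D\log\log D}}$ copies, every adaptive single-copy estimate has expected fidelity $D^{-1+o(1)}$ or less. With $De^{-c\sqrt{\log D}}$ copies, fidelity at least $D^{-1/10}$ is achievable with probability $1-o(1)$.

| Measurements | Lower bound | Upper bound |
|---|---|---|
| Joint [3,4] | $\Omega(2^{N/2})$ | $O(2^{N/2})$ |
| Single-copy, earlier work [1–4] | $\Omega(2^{N/2})$ | $O(2^N)$ |
| Adaptive single-copy, this work | $2^{N-O(\sqrt{N\log N})}$ | $2^{N-\Omega(\sqrt N)}$ |

*Table I. The linear task at $B=D$ and small constant error.*

## III. An Adaptive Protocol

### A. Data acquisition: Finding a reference vector

Let $\rho=|\psi\rangle\langle\psi|$. Suppose we know a $d$-dimensional subspace $S$ on which $\psi$ has weight at least $w$, and fix $d'\le d/100$. A *round* collects $d'$ orthonormal vectors in $S$. Each copy is measured with the uniform rank-one POVM on the part of $S$ orthogonal to the vectors already collected, together with a rejection outcome.

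The $i$-th collected vector carries a fraction $b_i\sim\mathrm{Beta}(2,d-i)$ of the remaining weight, and the $b_i$ are independent. By Chebyshev's inequality, $\sum_ib_i\in[1.9,2.1]\,d'/d$ with probability $1-O(1/d')$. The span of the collected vectors then has weight at least
$$w\bigl(1-e^{-\sum_i b_i}\bigr)\ge\kappa wd'/d,\qquad\kappa=9/5.$$
Each copy is accepted with probability at least $w/2$. Hence $4d'/w$ copies suffice, except with probability $O(1/d')$.

Run $m=\lfloor c\sqrt{\log D}\rfloor$ rounds with $d_0=D$ and $d_{i+1}=\lfloor d_i\kappa^{i-m}/100\rfloor$. The $i$-th subspace has weight at least $\kappa^id_i/D$, so each round costs at most $D\kappa^{-m}$ copies. For small $c$,
$$d_m\ge D\,200^{-m}\kappa^{-m^2}\ge2D^{9/10}.$$

In dimension $d$, the uniform POVM on $O(d)$ copies estimates a state to operator-norm error $1/4$ with probability $1-e^{-d}$ [8]. Apply this inside the last subspace, at a cost of $O(D\kappa^{-m})$ copies. With probability $1-o(1)$, the top eigenvector $r$ of the estimate satisfies
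$$\eta=|\langle r|\psi\rangle|^2\ge D^{-1/10}.$$
Do the same for $\rho'=|\psi'\rangle\langle\psi'|$, obtaining $r'$ and $\eta'$.

### B. Postprocessing: Estimating matrix elements

Choose phases so that $\rho r=\sqrt\eta\,\psi$ and $\rho'r'=\sqrt{\eta'}\,\psi'$. Let $\hat\rho$ average $n_1=\lceil D^{9/10}\rceil$ fresh uniform-POVM shadows of $\rho$. It is unbiased, and $\mathrm{Var}\,\mathrm{Tr}(O\hat\rho)\le3\,\mathrm{Tr}(O^2)/n_1$ [1]. Thus $\hat\rho r$ has covariance at most $3I/n_1$.

With an independent $\hat\rho'$, the statistic $\langle\hat\rho'r'|O|\hat\rho r\rangle$ has mean $\sqrt{\eta\eta'}\langle\psi'|O|\psi\rangle$ and variance at most $6/n_1+9D/n_1^2$. Also, $\langle r|\hat\rho|r\rangle$ estimates $\eta$ with variance at most $3/n_1$, and likewise for $\eta'$.

We therefore obtain $\langle\psi'|O|\psi\rangle$ and $\langle\psi|\psi'\rangle$ to error $o(D^{-1/4})$ with probability $1-o(1)$. Their product is $\mathrm{Tr}(O\rho\rho')$. For the linear task, use two independent batches of $\rho$ with the same $r$. This proves the upper bounds in Theorem 1 and Corollary 3.

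## IV. The Lower Bound

### A. Measurements in continuous time

Fix the protocol's random seed and refine each POVM to $\{w_v|v\rangle\langle v|\}$ with unit vectors $v$. For continuous POVMs, sums over $v$ are integrals.

Draw a centered circular complex Gaussian $g$ with covariance $\Sigma_0$, and let $\psi=g/|g|$. Supply copies at Poisson rate $|g|^2$. An outcome $v$, called a *click*, then occurs at rate $w_vf_v(g)$, where $f_v(g)=|\langle v|g\rangle|^2$. If the protocol finishes early, continue with any fixed POVM.

Let $\Sigma_t$ be the posterior mean of $gg^\dagger$ at time $t$. Set
$$\ell=\log D,\qquad\Lambda=\ell^{16},\qquad J=\bigl\lceil\sqrt{\ell/\log\Lambda}\,\bigr\rceil,\qquad L=\Lambda^J=e^{O(\sqrt{\ell\log\ell})}.$$

**Theorem 4.** There is an absolute constant $C_0$ with the following property. Let $\tau=L^{-C_0}$, let $D$ be sufficiently large, and let $\frac12I\preceq\Sigma_0\preceq\frac32I$. Every adaptive strategy satisfies
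$$\mathbb E\|\Sigma_\tau-\Sigma_0\|_F^2\le D/L,\qquad\mathbb E\|\Sigma_\tau\|\le L^3.$$

### B. From the posterior to shadow estimation

Suppose a protocol uses at most $\tau D/4$ copies. It finishes by time $\tau$, except with probability $e^{-\Omega(\tau D)}$. Setting $\rho'=\rho$ reduces the linear task to the bilinear task, so we treat only the former. By passing to a subspace, assume that $D$ is even.

Let $O=UO_0U^\dagger$, where $U$ is Haar random and $O_0$ is traceless with eigenvalues $\pm1$. Take $\Sigma_0=I+O/2$. Then $\langle\psi|O|\psi\rangle\to1/2$ in probability.

Let $\mathbb P_0$ be the law of the record with click rates $w_v$, and let $Z(U)$ be the likelihood relative to it. Differentiating the Gaussian prior along $U\mapsto e^{i\theta M}U$ gives
$$\partial_\theta\log Z=-i\,\mathrm{Tr}\bigl(M[\Sigma_0^{-1},\Sigma_\tau-\Sigma_0]\bigr).$$
The unitary group has Poincaré constant $O(1/D)$ in the Frobenius metric [9]. By Theorem 4,
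$$\mathbb E_0\,\mathrm{Var}_U\sqrt{Z(U)}\le\frac CD\,\mathbb E\|\Sigma_\tau-\Sigma_0\|_F^2\le\frac CL.$$
Hence $O$ and the record are within total variation $o(1)$ of being independent.

Since $O$ and $-O$ have the same distribution, the answers to these two queries are positive with the same probability, up to $o(1)$. Correctness at error $1/4$ requires probabilities at least $2/3-o(1)$ and at most $1/3+o(1)$, respectively. This contradiction completes Theorem 1.

For Corollary 2, apply the argument on a subspace of dimension $2\lfloor R/2\rfloor$ with the observables $\pm4\epsilon O$. For Corollary 3, take $\Sigma_0=I$. The expected fidelity is then at most $(2/D)\mathbb E\|\Sigma_\tau\|+e^{-\Omega(\tau D)}\le3L^3/D$.

### C. Idea of the posterior bound

A click changes a posterior cumulant of order $r$ by an amount that depends on order $r+2$, so the evolution equations do not close. We solve them by $J$ rounds of Picard iteration, truncating large jumps.

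Positivity of the true posterior shows that each round enlarges the relevant length scale by only the factor $\Lambda$. Meanwhile, each round reduces the mean squared error by a power of $\tau$. After $J$ rounds the error is smaller than any fixed power of $1/D$ that we need, while the scale is only $L$. A stability estimate then identifies the approximation with the true posterior.

## V. Summary and Outlook

For arbitrary pure states and bounded observables revealed after measurement, the constant-error $O(D)$ bounds of Ref. [2] can be improved by a factor $\exp[(\log D)^{1/2+o(1)}]$ and no more. The limit covers U-statistics of every order and all adaptive single-copy measurements. A factor $\sqrt{\log\log D}$ in the exponent remains open.

The results count copies, not gates. The lower bound does not apply to a Hamiltonian known in advance. Nor does it apply when a state is promised to have a large overlap with a known vector. In particular, the vacuum-superposed auxiliary states of Ref. [2] lie outside its scope.

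## Appendix

The appendix proves Theorem 4. Appendix A collects preliminary estimates. Appendix B defines the approximation, and Appendix C proves its convergence. Appendix D compares it with the true posterior, and Appendix E concludes.

## Appendix A: Preliminaries

Put $k_j=1002J-2j$ and $k=k_J=1000J$. For large $D$, we have $k_0\le\sqrt\ell$ and $D\le L^J=D^{1+o(1)}$.

The symbol $\Xi$ denotes a factor $L^{O(1)}$ whose exponent is absolute and independent of $C_0$. It absorbs $\ell^{O(J)}$ and is $D^{o(1)}$. We choose $C_0\ge2500$ last, so that $\Xi\sqrt\tau\le1/4$ wherever this is needed.

### A.1 The posterior

Identify $\mathbb C^D$ with $\mathbb R^{2D}$. For an outcome $v$, let $e$ range over the two real unit vectors $v$ and $iv$, and write $x_e=\langle e,x\rangle$. Then
$$f_v(x)=\sum_ex_e^2,\qquad\sum_vw_v\sum_eee^{T}=I,\qquad\sum_vw_v=D.$$
The symbols $z$ and $\xi$ denote independent standard real Gaussian vectors.

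The posterior density is proportional to $\prod_if_{v_i}(g)\exp[-g^\dagger(\Sigma_0^{-1}+tI)g]$. After $n\le D$ clicks, the quadratic form in the exponent is $\mathrm{Gamma}(D+n)$ distributed. Consequently,
$$\mathbb E[\,|g|^4\mid\text{record}]=O(D^2).\tag{A1}$$

For $s\ge1$, conditioning further on $g+s\xi$ gives a density $|F|^2$ times a centered complex Gaussian of covariance at least $I/4$, with $F$ entire. Under that Gaussian, $\mathbb E[f_v|F|^2]\ge\mathbb E[f_v]\,\mathbb E|F|^2$. To see this, whiten the Gaussian and expand $F$ in monomials. Therefore
$$\mathbb E[f_v(g)\mid\text{record},\,g+s\xi]\ge1/4.\tag{A2}$$

### A.2 Tensor norms

Write $|T|$ for the Euclidean norm of a tensor. A *split* marks each leg as an input or an output, turning $T$ into a matrix.

- $\|T\|$ is the largest operator norm over splits with both an input and an output.
- For a family $(T_v)$, $\beta(T)^2$ is the largest value of $\|\sum_vw_vT_v^{T}T_v\|_{\rm op}$ over splits with an input.

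Identify a polynomial $F(h)=\sum_r\langle F_r,h^{\otimes r}\rangle$ with its symmetric coefficient tensors, and set
$$|F|_j=\sum_{r\le k_j}\Lambda^{-jr}|F_r|.$$
Define $\|F\|_j$ and $\beta_j(F)$ in the same way. All three decrease with $j$, and $|\cdot|_j$ is submultiplicative.

**Lemma 5.** For polynomial families without constant terms,
$$\beta_j(FG)\le\beta_j(F)\sup_v|G_v|_j+\beta_j(G)\sup_v|F_v|_j,\tag{A3}$$
$$\Bigl\|\sum_vw_vF_vG_v\Bigr\|_j\le\beta_j(F)\beta_j(G),\qquad
\Bigl|\sum_vw_vF_vG_v\Bigr|_j\le\ell\,\beta_j(F)\Bigl(\sum_vw_v|G_v|_j^2\Bigr)^{1/2}.\tag{A4}$$
If $T$ is a symmetric tensor of order at least two and $T(e)$ is its contraction with $e$, then
$$|T(e)|\le\|T\|,\qquad\beta(T(e))\le\|T\|,\qquad\sum_vw_v|T(e)|^2\le|T|^2.\tag{A5}$$
These bounds also hold after a second contraction with $e$, provided a leg remains when $\beta$ is used.

*Proof.* Symmetrization increases none of the norms. For (A3), use $\beta$ on a factor that has an input leg and the Euclidean norm on the other.

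In a split with both inputs and outputs, one factor has an input and the other has an output. Cauchy–Schwarz in $v$ gives the first bound in (A4). For the second, pair with a unit tensor, regard every leg of $F_v$ as an input, and apply Cauchy–Schwarz again.

Finally, (A5) follows from $|e|=1$ and $\sum_vw_vee^T\preceq I$. ∎

We also use the following *ordering principle*, as in Mingo and Speicher [10]. Order the vertices of a tensor network and orient all edges forward. The network becomes a product of matrices, so its operator norm is at most the product of the vertex norms. Any vertex costs at most $|T|$. A vertex with both incoming and outgoing legs costs at most $\|T\|$.

### A.3 Standard inequalities

- **Matrix Freedman [11].** Consider a $d_1\times d_2$ matrix martingale starting at zero, with increments of norm at most $b$ and both predictable variations at most $V$. Its norm ever exceeds $y$ with probability at most $(d_1+d_2)e^{-y^2/(2V+2by/3)}$.
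- **Hypercontractivity [12].** A Hilbert-valued Gaussian polynomial of degree $r$ satisfies $\|F\|_{L^p}\le(p-1)^{r/2}\|F\|_{L^2}$ for $p\ge2$.
- **Gaussian Poincaré [13].** For Hilbert-valued $F$ and $2\le p\le4$, $\|F-\mathbb EF\|_{L^p}\le C\|\,|\nabla F|\,\|_{L^p}$.
- **Polynomial Markov [14].** A polynomial of degree $m$ on an interval $I$ satisfies $\|P'\|_{L^2(I)}\le Cm^2|I|^{-1}\|P\|_{L^2(I)}$.

## Appendix B: Approximating the Posterior

### B.1 Iterated cumulant equations

For a cumulant generating function $K(h)$, define
$$P_v[K]=e^{-K}f_v(\partial)e^K=\sum_e\bigl(\partial_e^2K+(\partial_eK)^2\bigr).$$
A true click adds $\log(P_v[K]/P_v[K](0))$ to the posterior's $K$.

We define even polynomials $K^0,\dots,K^J$ without constant terms, where $K^j$ has degree at most $k_j$. The polynomial $K^0$ is the quadratic cumulant generating function of the prior and does not change with time.

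Let $\sigma_v$ be the point of $[1/8,L^3]$ nearest to $P_v[K^J](0)$. Retaining degrees at most $k_{j+1}$, set
$$U_v^j=\frac{P_v[K^j]-P_v[K^j](0)}{\sigma_v},\qquad W_v^j=U_v^j\min\Bigl\{1,\frac1{2|U_v^j|_{j+1}}\Bigr\}.$$
For $j<J$, start $K^{j+1}$ at $K^0$ and evolve it, again up to degree $k_{j+1}$, by
$$K^{j+1}\mapsto K^{j+1}+\log(1+W_v^j)\ \text{ at a click }v,\qquad\dot K^{j+1}=-\sum_vw_v\sigma_vW_v^j\ \text{ otherwise}.$$
The vector field is bounded and locally Lipschitz, so these are well-defined functions of the record. Each jump has $|\cdot|_{j+1}$-norm at most $\log2$.

Let $\hat{\mathbb P}$ be the law of the record with click rates $w_v\sigma_v$, and let $\mathbb P$ be its true law. Put
$$\delta_j=|K^{j+1}-K^j|_{j+1}.$$
Whenever $\|K^j\|_j\le2\ell^3$ for all $j$, Eqs. (A3) and (A5) give
$$|U_v^j|_j,\ \beta_j(U^j)\le L^3,\qquad\sum_vw_v|U_v^{j+1}-U_v^j|_{j+2}^2\le\Xi\delta_j^2.\tag{B1}$$
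For the first bounds, each of the two derivatives costs at most $L\sqrt\ell$. The other factors are bounded by fixed powers of $\ell$. For the last bound, factor the difference of squares.

### B.2 A distribution with prescribed cumulants

Set $a=\Lambda L$ and $p=2\lceil\ell\rceil$.

**Lemma 6.** Let $K$ be even, of degree at most $k$, with $K(0)=0$ and $\|K\|_J\le2\ell^3$. There is a random vector $X(K)=a(z+\varphi(z))$ whose cumulant generating series equals $K(h)+a^2|h|^2/2$ through degree $k$. It depends smoothly on $K$ and is Gaussian when $K$ is quadratic. For every unit vector $e$,
$$\bigl\|\,\|\nabla\varphi\|_{\rm op}\bigr\|_{L^p}\le1,\qquad\|X_e\|_{L^p}\le a\ell,\qquad\|X(K)-X(K')\|_{L^p}\le2a|K-K'|_J.$$
The first two bounds also hold for convex combinations of these vectors.

*Proof.* For an even polynomial $\Gamma$ of degree at most $k$ with $\Gamma(0)=0$, let
$$\varphi(z)=\sum_r\Gamma_r\bigl(\,\cdot\,,{:}z^{\otimes(r-1)}{:}\bigr),\qquad[\Gamma]=\sum_r\Lambda^r\|\Gamma_r\|,$$
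where colons denote Wick products. A Gaussian shift gives the formal identity
$$\log\mathbb Ee^{\langle h,z+\varphi(z)\rangle}=\tfrac12|h|^2+\log\mathbb Ee^{\langle h,\varphi(z+h)\rangle}=\tfrac12|h|^2+\Gamma(h)+\mathcal N(\Gamma)(h).$$
By Wick's formula, $\mathcal N$ is a sum over connected networks with $m\ge2$ vertices $\Gamma_r$, with coefficient $1/m!$. There are no loops, and every vertex has a free leg. Through degree $k$ we have $m\le k$, so there are at most $k^{4n}$ choices of $n$ edges.

Split the free legs into nonempty inputs and outputs. Let $\mathcal I$ be the vertices with a free input and $\mathcal O$ those with a free output. List first the vertices outside $\mathcal O$, by decreasing distance to $\mathcal O$. Then list those in $\mathcal O$, by increasing distance to $\mathcal I$. Every vertex now has an incoming and an outgoing leg. Each edge removes two free legs, so
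$$[\mathcal N(\Gamma)]\le\sum_{m\ge2}\frac{[\Gamma]^m}{m!}\sum_{n\ge m-1}(k^4/\Lambda^2)^n.$$

On the ball $[\Gamma]\le4\ell^3$, this is $o(1)$. Changing one vertex at a time shows that $\mathcal N$ also has Lipschitz constant $o(1)$ there. The same holds for the norm $\sum_r\Lambda^r|\Gamma_r|$ on differences. For this, order the vertices by distance from the changed one and make all free legs outputs.

Since $[K(\cdot/a)]=\|K\|_J$, the equation $\Gamma+\mathcal N(\Gamma)=K(\cdot/a)$ has a unique solution in the ball. It is smooth in $K$, is quadratic when $K$ is, and satisfies $\sum_r\Lambda^r|\Gamma_r-\Gamma'_r|\le2|K-K'|_J$. Hypercontractivity and $pk\le\ell^2$ now give the last two bounds of the lemma.

The matrix $\nabla\varphi$ is symmetric. Expand $\mathbb E(\nabla\varphi)^p$ by Wick's formula and order the vertices along the matrix product. There are at most $(pk)^{m/2}$ pairings of $m$ Gaussian legs. Hence
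$$\mathbb E\|\nabla\varphi\|_{\rm op}^p\le2D\Bigl(\sum_r\ell^r\|\Gamma_r\|\Bigr)^p\le1.$$
The bounds on $\nabla\varphi$ and $X_e$ use only $[\Gamma]\le4\ell^3$, which is a convex condition. ∎

### B.3 Regular records

Put $A=L^2$ and $s^2=a^2+A^2(1+t/\tau)$, and write $X=X(K^J)$. Let $q$ be the true posterior density of $g+s\xi$. Let $\hat q$ be the density of $X+\sqrt{s^2-a^2}\,\xi$.

Call the record *regular* at time $t$ if all four conditions below hold.

- **(R1)** $\|K^j\|_j<\ell^3$ for all $j\le J$.
- **(R2)** $\delta_{J-1}<D^{-600}$.
- **(R3)** $\|q-\hat q\|_1<D^{-80}$.
- **(R4)** Fewer than $D$ clicks have occurred.

At time zero, $q=\hat q$ and the record is regular. Stop all processes at $t_*$, the minimum of $\tau$ and the first irregular time. Since jumps are bounded, $\|K^j\|_j\le2\ell^3$ through time $t_*$.

At a regular time, (A1) and Lemma 6 give $\int|x|^4(q+\hat q)\le\Xi D^2$. Cauchy–Schwarz and (R3) then imply
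$$\bigl|\mathbb E[gg^T\mid\text{record}]-2K_2^J\bigr|\le D^{-38}.\tag{B2}$$
Together with (A2) and (R1), this places $P_v[K^J](0)$ in $[1/8,L^3]$. Thus, at regular times,
$$\sigma_v=P_v[K^J](0).\tag{B3}$$

## Appendix C: Convergence of the Iteration

### C.1 The cumulants remain bounded

**Lemma 7.** Condition (R1) fails at $t_*$ with $\hat{\mathbb P}$-probability at most $D^{-10}$.

*Proof.* Write $W=W^j$. Under $\hat{\mathbb P}$,
$$K^{j+1}-K^0=\mathcal M+\int\sum_vw_v\sigma_v\bigl(\log(1+W_v)-W_v\bigr)\,dt,$$
where $\mathcal M$ is a martingale. By (A3) and (B1), $\beta_{j+1}(W^n)\le n2^{1-n}L^3$. By (A4), the integral has $\|\cdot\|_{j+1}$-norm at most $\tau\Xi\le1$.

Fix a degree $r$ and a split. The matrix martingale $\Lambda^{-(j+1)r}\mathcal M_r$ has jumps of norm at most one. Both predictable variations are at most $\tau\Xi$, and its dimensions are at most $(2D)^{\sqrt\ell}$. Apply Freedman's inequality after sampling at the clicks and on a sufficiently fine grid. The norm exceeds $\ell^2$ with probability at most $e^{-\ell^2/2}$.

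A union bound over $j$, $r$ and the splits gives $\|K^{j+1}\|_{j+1}\le2+\ell^{5/2}<\ell^3$ with the stated probability. ∎

### C.2 Few jumps are truncated

**Lemma 8.** At a regular time, for $j<J$,
$$\sum_vw_v\mathbf 1[W_v^j\ne U_v^j]\le\sum_{i=j}^{J-1}\Xi^{\,i-j+1}\delta_i^2.$$

*Proof.* Put $\lambda=\Lambda^{-j-1/2}$. By (B1), degrees above $3J$ contribute at most $2/\Lambda$ to $|U_v^j|_{j+1}$. Truncation therefore requires
$$\lambda^r|U_{v,r}^j|\ge4\quad\text{for some }2\le r\le3J.$$
Fix $r$, and let $\mathcal B$ be the set of such $v$. Put $T_v=U_{v,r}^j/|U_{v,r}^j|$ on $\mathcal B$ and $T_v=0$ elsewhere. Then $\beta(T)\le L^3$.

Let $b$ be the least even integer with $\nu=br\ge12J$, so that $\nu\le18J$. For $j\le i\le J$, define
$$\mathcal E_v^i[F]=F(\partial)\bigl[e^{K^i}(1+U_v^i)\bigr]_{h=0},\qquad
Q_v^i(x)=\lambda^r\langle T_v,\partial_h^{\otimes r}\rangle e^{\langle h,x\rangle-K^i(h)}\big|_{h=0},$$
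$$\Theta_v^i=\mathcal E_v^i\bigl[(Q_v^i)^b-Q_v^i+1\bigr].$$
The polynomial in the last bracket is nonnegative. We show that $\Theta_v^j\le-2$ and $\Theta_v^J\ge-1$ on $\mathcal B$, and then bound their difference.

*Level $j$.* The definitions give $\mathcal E_v^i[Q_v^i]=\lambda^rr!\langle T_v,U_{v,r}^i\rangle$, which is at least $4$ for $i=j$. Suppressing indices, the higher powers of $Q$ are generated by
$$\mathcal E\Bigl[\prod_{n=1}^be^{\langle h_n,x\rangle-K(h_n)}\Bigr]=\Bigl(1+U\bigl(\textstyle\sum_n h_n\bigr)\Bigr)\exp\Bigl(K\bigl(\textstyle\sum_n h_n\bigr)-\sum_nK(h_n)\Bigr).$$
Thus $\mathcal E[Q^b]$ is $\lambda^\nu$ times a sum of at most $\ell^\nu$ closed networks. Each partitions the legs of $b$ copies of $T_v$ into one possibly empty $U$-block and some $K$-blocks. A block with $m$ legs carries $m!\,U_m$ or $m!\,K_m$. Every $K$-block meets at least two copies of $T_v$.

Order the copies, and place each $K$-block just after its first neighbor. By the ordering principle, (R1) and (B1), each network at level $i$ is at most $L^3(\ell^2\Lambda^i)^\nu$ in absolute value. Therefore
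$$|\mathcal E_v^j[(Q_v^j)^b]|\le L^3(\ell^3\Lambda^{-1/2})^\nu\le L^3\Lambda^{-\nu/4}\le1,$$
and $\Theta_v^j\le-2$.

*Level $J$.* The polynomial $G=f_v\cdot\bigl((Q_v^J)^b-Q_v^J+1\bigr)$ is nonnegative and has degree at most $19J$. Let $\tilde G=e^{-s^2\Delta/2}G$, so that $\mathbb E_\xi\tilde G(g+s\xi)=G(g)$. By (B3) and Lemma 6,
$$\int\tilde G\hat q=\sigma_v\Theta_v^J.$$

The same expansion bounds $\int\tilde G^2\hat q$. The fixed vertices are now copies of $T_v$ and unit vectors $e$, with at most $38J$ legs in total. The blocks carry $m!\,K_m^J$ or $s^2I$, and each meets at least two fixed vertices. Each leg costs at most $\ell^{O(1)}L^2$, so
$$\int\tilde G^2\hat q\le D^{76+o(1)}.$$

To use (R3), we need a bounded test function. Put $\Omega=D^{78}$ and $\gamma=8\cdot9^{19J}=D^{o(1)}$. Let $\mathrm{clip}$ be the projection onto $[-\Omega,\Omega]$, and set
$$\chi(y)=\mathrm{clip}(y)+\gamma\min(y^2,\Omega^2)/\Omega.$$
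For fixed $g$, the Gaussian polynomial $Y=\tilde G(g+s\xi)$ has nonnegative mean. Hence
$$\mathbb E\,\mathrm{clip}(Y)\ge-\min(\mathbb EY^2,\Omega^2)/\Omega.$$
Hypercontractivity and Paley–Zygmund give $\gamma\,\mathbb E\min(Y^2,\Omega^2)\ge\min(\mathbb EY^2,\Omega^2)$. It follows that $\int\chi(\tilde G)q\ge0$.

Now $|\chi|\le(\gamma+1)\Omega$ and $\chi(y)\le y+(\gamma+1)y^2/\Omega$. Therefore
$$\int\tilde G\hat q\ge-(\gamma+1)\bigl(\Omega D^{-80}+D^{76+o(1)}/\Omega\bigr)=-o(1),$$
and $\Theta_v^J\ge-1$.

*Consecutive levels.* In $\Theta_v^{i+1}-\Theta_v^i$, change one block of each network at a time. If it is the $U$-block, use (B1).

If it is a $K$-block, let $\delta K_m$ be the difference and contract it with one adjacent copy of $T_v$. The resulting tensors $T'_v$ satisfy
$$\sum_vw_v|T'_v|^2\le\beta(T)^2|\delta K_m|^2.$$
Every other $K$-block still has two distinct neighbors, so the ordering principle applies. In both cases,
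$$\Bigl(\sum_{v\in\mathcal B}w_v|\Theta_v^{i+1}-\Theta_v^i|^2\Bigr)^{1/2}\le\Xi(\lambda\Lambda^{i+1})^\nu\delta_i\le\Xi^{\,i-j+1}\delta_i.$$
Since $\Theta_v^J-\Theta_v^j\ge1$ on $\mathcal B$, telescoping and summing over $r$ prove the lemma. ∎

### C.3 Contraction

Lemma 8 and (B1) show that, at regular times,
$$\varepsilon_j^2:=\sum_vw_v|U_v^{j+1}-W_v^j|_{j+2}^2\le\sum_{i=j}^{J-1}\Xi^{\,i-j+1}\delta_i^2.\tag{C1}$$

**Lemma 9.** For $j<J$, we have $x_j:=\hat{\mathbb E}\sup_{t\le t_*}\delta_j^2\le D\tau^{(j+1)/2}$.

*Proof.* Let $j\le J-2$ and $V_v=W_v^{j+1}-W_v^j$. The polynomial $W_v^j$ lies in the ball onto which $U_v^{j+1}$ is radially truncated. Hence $\sum_vw_v|V_v|_{j+2}^2\le4\varepsilon_j^2$.

The jump of $K^{j+2}-K^{j+1}$ is $V_v(1+F_v)$, where
$$F_v=\int_0^1\bigl[(1+W_v^j+\theta V_v)^{-1}-1\bigr]d\theta,\qquad|F_v|_{j+2}\le1,\qquad\beta_{j+2}(F)\le4L^3.$$
The process is therefore a martingale plus $\int\sum_vw_v\sigma_vV_vF_v\,dt$. Apply Doob's inequality in each degree to the martingale, and (A4) to the integral. With (C1), this gives
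$$x_{j+1}\le\Xi\,\hat{\mathbb E}\int_0^{t_*}\varepsilon_j^2\,dt\le\tau\sum_{i=j}^{J-1}\Xi^{\,i-j+1}x_i.$$
The same calculation with $V_v=W_v^0$ gives $x_0\le\tau\Xi D$.

Let $x_*=\max_jx_j\tau^{-(j+1)/2}$, which is finite because of the stopping. Since $\Xi\sqrt\tau\le1/4$, every term with $j\ge1$ is at most $x_*/3$. Thus $x_*=x_0/\sqrt\tau\le D$. ∎

## Appendix D: Comparison with the True Posterior

Define $\mathcal D_v=\sum_e(x_e+s^2\partial_e)^2$. Applying it to the Gaussian kernel shows that
$$\mathcal D_vq=p_vq,\qquad p_v(x)=\mathbb E[f_v(g)\mid\text{record},\,g+s\xi=x]\ge1/4.$$
We show that $\hat q$ nearly solves the equation satisfied by $q$, and then that this equation is stable. The second step follows the pattern of weak–strong uniqueness proofs [15].

### D.1 Consistency

Let $X'$ and $\hat q_v$ be the values of $X$ and $\hat q$ immediately after a click $v$.

**Lemma 10.** At a regular time, both
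$$\sum_vw_v\|\sigma_v\hat q_v-\mathcal D_v\hat q\|_1\qquad\text{and}\qquad\Bigl\|\partial_t\hat q-\frac{A^2}{2\tau}\Delta\hat q+\sum_vw_v(\mathcal D_v-\sigma_v)\hat q\Bigr\|_1$$
are at most $D^{-500}$.

*Proof.* Test against a function bounded by one, and let $u$ be its Gaussian smoothing with variance $s^2-a^2$. Bessel's inequality for Hermite polynomials gives $|\nabla^ru|\le\sqrt{r!}\,A^{-r}$. The pairing with $\mathcal D_v\hat q$ is $\mathbb E\,\mathcal A_vu(X)$, where $\mathcal A_v=\sum_e(x_e-a^2\partial_e)^2$.

Put $c_r=\mathbb E\nabla^ru(X)$, and write $u=Q+\mathcal R$ with
$$Q(x)=\sum_{r\le k-2}\frac1{r!}\langle c_r,\partial_h^{\otimes r}\rangle e^{\langle h,x\rangle-K^J(h)-a^2|h|^2/2}\big|_{h=0}.$$
Then $\mathbb E\nabla^r\mathcal R(X)=0$ for $r\le k-2$, and $\nabla^{k-1}\mathcal R=\nabla^{k-1}u$.

Let $X_\theta=(1-\theta)X+\theta X'$. Let $m_r$ be the supremum over $\theta\in[0,1]$ of the norm of $\nabla^r\mathcal R(X_\theta)$ in $L^{p_r}$, where $1/p_r=1/2-r/p$. Differentiating in $\theta$ and using $\|X'-X\|_{L^2}\le2a$ bounds its mean by $2am_{r+1}$. Gaussian Poincaré, Hölder and Lemma 6 bound its fluctuation by $Cam_{r+1}$.

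Thus $m_r\le Cam_{r+1}$, while $m_{k-1}\le\sqrt{k!}\,A^{-(k-1)}$. Since $a/A=\Lambda/L$,
$$m_0,m_1,m_2\le D^{-1000+o(1)}.$$
Also $\|\dot X\|_{L^2}\le\Xi D$ between clicks. The total contribution of $\mathcal R$ to either expression is therefore at most $D^{-990}$.

For the polynomial part, write $\langle c,F\rangle=\sum_{r\le k-2}\langle c_r,F_r\rangle$, so that $|\langle c,F\rangle|\le|F|_{J+1}$. The prescribed cumulants and (B3) give
$$\mathbb E\mathcal A_vQ(X)=\sigma_v\langle c,1+U_v^J\rangle,\qquad\mathbb EQ(X')=\langle c,1+W_v^{J-1}\rangle,\qquad\mathbb EQ(X)=c_0.$$
With $Q$ held fixed, they also give
$$\frac d{dt}\mathbb EQ(X)=-\sum_vw_v\sigma_v\langle c,W_v^{J-1}\rangle.$$
The contribution of $Q$ to either expression is at most $L^3\sqrt D\,\varepsilon_{J-1}$. By (C1) and (R2), this is below $D^{-590}$. ∎

### D.2 Stability

Let $Z$ and $\hat Z$ be the likelihoods of $\mathbb P$ and $\hat{\mathbb P}$ relative to $\mathbb P_0$. Put $\mu=Zq$ and $\hat\mu=\hat Z\hat q$.

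**Lemma 11.** At time $t_*$, we have $\mathbb E_0\|\mu-\hat\mu\|_1\le3D^{-100}$.

*Proof.* A click multiplies $\mu$ by $p_v$. Between clicks,
$$\partial_t\mu=\frac{A^2}{2\tau}\Delta\mu-\sum_vw_v(p_v-1)\mu.$$
By Lemma 10, $\hat\mu$ obeys the same rules with $\hat p_v=\mathcal D_v\hat q/\hat q$, up to $L^1$ error $2D^{-500}\hat Z$ per unit time. In its jump we may replace $\hat p_v$ by its positive part $\hat p_v^+$ without increasing the error.

Let $H(\mu,\hat\mu)=\mu\hat\mu/(\mu+\hat\mu)$. Its partial derivatives $H_1,H_2$ lie in $[0,1]$, and $H=\mu H_1+\hat\mu H_2$. Integration by parts shows that the $\mathbb P_0$-drift of $\int H$ is at least
$$\frac{A^2}\tau\int\omega\,|\nabla\log(q/\hat q)|^2-\sum_vw_v\int\mathcal L_v-2D^{-500}\hat Z,\tag{D1}$$
where
$$\omega=\frac{\mu^2\hat\mu^2}{(\mu+\hat\mu)^3},\qquad\mathcal L_v=p_v\mu H_1+\hat p_v\hat\mu H_2-H(p_v\mu,\hat p_v^+\hat\mu).$$
Direct calculation gives
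$$\mathcal L_v\le\min(\mu,\hat\mu)(p_v+|\hat p_v|),\qquad\mathcal L_v\le\frac{\omega(p_v-\hat p_v)^2}{\min(p_v,\hat p_v)}\ \text{ if }\hat p_v>0.\tag{D2}$$

Each of $q,\hat q$ is the density of some vector $Y+A\xi$, with $Y$ independent of $\xi$. For fixed $v$, call a point $x$ *good* if the following hold for both choices of $e$:

1. $\hat p_v(x)\ge1/64$.
2. $|x_e|\le A\ell^2$.
3. $\mathbb E[e^{\xi_e^2/4}\mid Y+A\xi=x]\le e^{\ell^2}$ for both densities.

*Bad points.* By Markov's inequality, condition 3 fails with probability $O(e^{-\ell^2})$ under the density concerned. By Lemma 6, condition 2 fails with $\hat q$-probability at most $D^{-950}$.

Lemma 6 also gives $|X'-X|\le A/\ell^2$, except with probability $D^{-1000+o(1)}$. Under such a shift, the Gaussian likelihood ratio exceeds two with probability $e^{-\Omega(\ell^4)}$. Hence $\hat q(S)\le2\hat q_v(S)+D^{-950}$ for every set $S$. In particular, $\{\hat q_v<\hat q/4\}$ has $\hat q$-mass at most $2D^{-950}$.

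Outside this set, failure of condition 1 forces $|\sigma_v\hat q_v-\mathcal D_v\hat q|\ge\hat q/64$. Therefore
$$\int_{\rm bad}\min(\mu,\hat\mu)\le(Z+\hat Z)\bigl(D^{-900}+64\|\sigma_v\hat q_v-\mathcal D_v\hat q\|_1\bigr).$$

By (A1), $\|p_v\|_{L^2(q)}=O(D)$. With $c_s^2=s^2-a^2$, the function $\hat p_v$ is the conditional expectation, given $X+c_s\xi$, of
$$\sum_e\bigl[(X_e-a^2\xi_e/c_s)^2-a^2-a^4/c_s^2\bigr].$$
Thus $\|\hat p_v\|_{L^2(\hat q)}\le\Xi$. Cauchy–Schwarz, (D2) and Lemma 10 now give
$$\sum_vw_v\int_{\rm bad}\mathcal L_v\le D^{-240}(Z+\hat Z).$$

*Good points.* For complex $\zeta$,
$$\frac{q(x+\zeta e)}{q(x)}=\mathbb E\bigl[e^{-\zeta\xi_e/A-\zeta^2/(2A^2)}\mid Y+A\xi=x\bigr].$$
We have $|\xi_e|/\ell^2\le1/\ell+\xi_e^2/(4\ell^3)$. Condition 3 and Jensen's inequality therefore make this ratio $1+O(1/\ell)$ for $|\zeta|\le A/\ell^2$. The same holds for $\hat q$.

Put $y_e=\partial_e\log(q/\hat q)$. We have the identity
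$$p_v=\sum_e\bigl[(x_e+s^2\partial_e\log q)^2+s^2+s^4\partial_e^2\log q\bigr]$$
and its counterpart for $\hat p_v$. Together with Cauchy's estimates and condition 2, they give
$$|p_v-\hat p_v|\le\Xi\sum_e\bigl(|y_e|+|\partial_ey_e|\bigr)\quad\text{at good points}.$$

Partition each line in direction $e$ into intervals of length $A/(100\ell^2)$. On an interval $I$ containing a good point, $\omega$ varies by at most a constant factor. Moreover, $y_e$ is analytic and bounded by one on the disk of radius $A/(2\ell^2)$ about that point. Approximate $y_e$ by its Taylor polynomial of degree $\lceil\ell^2\rceil$ and apply the polynomial Markov inequality. This yields
$$\int_I\omega|\partial_ey_e|^2\le\Xi\int_I\omega y_e^2+e^{-\ell^2}\int_I\omega.$$

Use (D2), $\omega\le\mu$, and $\sum_vw_v\sum_ey_e^2=|\nabla\log(q/\hat q)|^2$ to obtain
$$\sum_vw_v\int_{\rm good}\mathcal L_v\le\Xi\int\omega\,|\nabla\log(q/\hat q)|^2+D^{-900}Z.$$
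Because $\tau\Xi\le1$, the first term of (D1) absorbs this integral.

Initially $\int H=1/2$, and $\mathbb E_0Z=\mathbb E_0\hat Z=1$ at every stopped time. Hence, at $t_*$,
$$\mathbb E_0\int\frac{(\mu-\hat\mu)^2}{4(\mu+\hat\mu)}=\frac12-\mathbb E_0\int H\le D^{-200}.$$
Cauchy–Schwarz proves the lemma. ∎

## Appendix E: Final Result

Under $\hat{\mathbb P}$, each regularity condition fails at $t_*$ with probability $O(D^{-10})$:

- For (R1), this is Lemma 7.
- For (R2), Lemma 9 gives $x_{J-1}\le D^{1-C_0/2}$. Apply Markov's inequality.
- For (R3), Lemma 11 gives $\hat{\mathbb E}\|q-\hat q\|_1\le6D^{-100}$. Apply Markov's inequality.
- For (R4), the click count is dominated by a Poisson variable of mean $\tau L^3D\le D/10$.

Lemma 11 also bounds the total variation distance between the two laws of the stopped record by $3D^{-100}$. Thus the true record remains regular through time $\tau$ with probability $1-O(D^{-10})$.

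On that event, (B2) and (R1) give
$$\|\Sigma_\tau\|\le4\ell^3L^2+1,\qquad\|\Sigma_\tau-\Sigma_0\|_F\le4L^2\sum_{j<J}\delta_j+1.$$
By Lemma 9, the square of the last bound has $\hat{\mathbb P}$-expectation at most $\Xi\sqrt\tau D+2$. On regular records $\|\Sigma_\tau-\Sigma_0\|_F^2\le D^2$, so changing the law to $\mathbb P$ adds only $o(1)$.

The exceptional event also contributes $o(1)$, by Cauchy–Schwarz and $\mathbb E\|\Sigma_\tau\|_F^4\le\mathbb E|g|^8=O(D^4)$. For sufficiently large $C_0$, we conclude that
$$\mathbb E\|\Sigma_\tau-\Sigma_0\|_F^2\le D/L,\qquad\mathbb E\|\Sigma_\tau\|\le L^3.$$
This proves Theorem 4. ∎
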